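# Learning Deep Discrete Concept Hierarchies in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete latent hierarchical models describe data as generated from several levels of hidden concepts. Identifiability theory tells us when the data distribution determines such a model, but not whether the model can be found with feasible amounts of data and computation. We give a polynomial-time algorithm for multi-level models of any depth, with bounded in-degree and non-parametric conditional probability tables. It applies to non-degenerate models in which each concept can be guessed, with probability 2/3, from each of a sufficiently large constant number of small groups of its children. No pure children or rank conditions are needed. With $n$ observed variables and $L$ latent levels, the algorithm uses $O((L+\varepsilon^{-2})\log n)$ samples to recover the graph and the numbers of states exactly and every table within $\varepsilon$. The term $\varepsilon^{-2}\log n$ is necessary even if nothing is hidden. When each concept has logarithmically many children, a small random perturbation of the tables replaces the guessing condition and still permits polynomial-time learning. Without the perturbation, the same task is cryptographically hard.

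## 1 Introduction

Concepts in natural data come at different levels of abstraction, and several abstract concepts usually act together on each concrete one. Kong et al. [1] model this by a directed acyclic graph (DAG) of discrete latent variables and study when the observed distribution identifies it. Related identifiability results are available for other discrete latent structures [2–5].

Such results start from the exact distribution, and their proofs inspect probability tables whose size can be exponential in the number of concepts. Kong et al. note that their search can be costly on large graphs and leave efficient algorithms open. To explain how concepts can actually be learned, one has to answer a further question:

> *When can a deep hierarchy of discrete concepts be recovered from few unlabeled samples in polynomial time?*

Two difficulties arise once a variable may have several parents. First, local linear algebra breaks down. In a sparse expanding graph of binary variables, a small set of children has fewer joint states than its parents, so no small conditional table has a left inverse. Second, concepts can be inferred from a sample only with some error. These errors may grow from level to level, and they bias the estimated tables by an amount that does not vanish with the sample size.

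We address both difficulties for multi-level DAGs. Our contributions are as follows.

- Under a local redundancy condition, we learn the whole model in polynomial time at any depth. The tables are estimated at the optimal rate for fully observed networks, and depth enters the sample size only additively (Theorem 4.4).
- We verify the condition for arbitrary non-degenerate tables on convolution-like graphs, and for random tables on every admissible graph with $C\log n$ children per concept (Proposition 4.5).
- On the latter graphs we prove that randomly perturbed models are learnable without the condition (Theorem 4.6). Unperturbed models are not, under a standard cryptographic assumption (Theorem 4.8).

To our knowledge, these are the first polynomial-time guarantees for deep discrete latent models with general tables on graphs that are neither trees nor random.

## 2 Related Work

**Discrete latent variable identification.** Kivva et al. [2] identify one latent level from a mixture oracle. Gu and Dunson [3] and Lee and Gu [4] prove identifiability and statistical consistency for multi-level models, without polynomial-time recovery guarantees. Zhang, Wang and Gu [5] allow an arbitrary DAG within one latent level. They obtain rates in fixed dimension and analyze an iterative algorithm for low-noise log-normal measurements. The graphs of Kong et al. [1] may have edges that skip levels, which ours do not, but they must have pure children. We use none of these identification theorems.

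**Efficient learning of hierarchies.** Nonsingular latent trees are learnable in polynomial time [6]. For symmetric or reversible trees in the Kesten–Stigum regime, $O(\log n)$ or $O(\log^2 n)$ samples suffice [7–9]. From this work we take the idea of alternating structure recovery with estimation of hidden states. Recent guarantees for the random hierarchy model [10, 11] concern a fixed tree in which children determine their parent exactly. Beyond trees, Arora et al. learn deep threshold networks with random graphs, random weights and sparse activations [12], and noisy-or networks with one latent level [13].

**Origins of the techniques.** Masked prediction was linked to latent hierarchies in [14], and repeated clustering of predictions is analyzed in [11]. We separate concepts using the common information of Gács and Körner [15]; related arguments for global latent profiles appear in [2, 5]. Our redundancy condition resembles local decodability [16], and our encoder follows von Neumann's method of repeated voting [17]. The bias correction is related to the cancellation of noise by signed weights [18], to cluster expansions [19] and to recursive sampling [20]. The main new ingredient is an exact inverse of the encoder's noise whose variance is bounded at every depth and whose computation is polynomial.

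## 3 Discrete Hierarchical Models

**Data-generating process.** The nodes of a DAG $\mathcal G$ form levels $V_0,\dots,V_L$, and each edge goes from some $V_\ell$ to $V_{\ell-1}$. The $n$ nodes of $V_0$ are observed and all others are latent. Node $v$ carries a variable $X_v\in\mathbb Z_{q_v}=\{0,\dots,q_v-1\}$, and
$$\mathbb P(X=x)=\prod_v\theta^*_v(x_v\mid x_{\mathrm{Pa}(v)}).$$
Here $\mathrm{Pa}$ and $\mathrm{Ch}$ denote parents and children. For a parent configuration $\pi$, we call $\theta^*_v(\cdot\mid\pi)$ a *row* of the table of $v$. We write $\|\theta-\theta'\|$ for the largest total variation distance between corresponding rows.

**Objectives.** From independent samples of $X_{V_0}$, we want to recover:

1. the depth, the latent nodes, their numbers of states and all edges;
2. tables $\theta$ with $\|\theta-\theta^*\|\le\varepsilon$.

Both objectives are understood up to renaming the latent nodes and the states of each latent node. Time is counted in arithmetic operations.

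## 4 Efficient Learning of Discrete Latent Hierarchical Models

### 4.1 General Conditions

**Condition 4.1 (General conditions).**

- (i) [Sparsity] Every node has at most $k$ parents, and $2\le q_v\le q$.
- (ii) [Non-degeneracy] All table entries are at least $\alpha>0$. Any two rows of one table differ by at least $\gamma>0$ in some entry.
- (iii) [Non-subset children] Every latent node has a child, and $\mathrm{Ch}(u)\not\subseteq\mathrm{Ch}(v)$ for distinct latent nodes $u,v$.

**Discussion.** Part (ii) is a quantitative form of the non-degeneracy assumed in [1, 2]. Part (iii) is their non-subset condition, imposed at each level. Sampling the nodes in topological order shows that
$$\mathbb P(X_S=x_S)\ge\alpha^{|S|}\quad\text{for all }S\text{ and }x_S.\tag{1}$$

### 4.2 Learning under Constant Redundancy

**Definition 4.2 (Witnesses).** Let $v\in V_\ell$ be latent. Consider a set $W\subseteq\mathrm{Ch}(v)$ with $1\le|W|\le w$ and a map $f$ from configurations of $W$ to states of $v$. The *accuracy* of $(W,f)$ under tables $\theta$ is
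$$\min_h\ \mathbb P_\theta\big(f(X_W)=h_v\mid X_{V_\ell}=h\big).$$
The pair is a *witness* for $v$ if its accuracy under $\theta^*$ is at least $2/3$.

**Condition 4.3 (Redundancy).** Each latent node has $D$ witnesses whose sets $W$ are pairwise disjoint.

Witnesses of different nodes may overlap, and their members may have other parents. A node may have any number of further children. The learner knows the constants in the conditions but not the witnesses.

**Theorem 4.4 (Efficient hierarchical learning).** *For all $k,q,w,\alpha,\gamma$ there are constants $D,C$ and a randomized algorithm with the following property. Let the model satisfy Conditions 4.1 and 4.3, and let $\varepsilon,\delta\in(0,1/2)$. The algorithm draws at most*
$$C\,(L+\varepsilon^{-2})\log(n/\delta)$$
*samples and runs in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, it returns*

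- *(a) the graph $\mathcal G$ and all numbers of states;*
- *(b) tables $\theta$ with $\|\theta-\theta^*\|\le\varepsilon$;*
- *(c) an encoder $X_{V_0}\mapsto\hat X$, computable in time $O(n)$, with $\mathbb P(\hat X_v\ne X_v)\le0.01$ for every $v$.*

*Neither the constants nor the polynomial depend on $L$.*

**Discussion.** Counting edges gives $D|V_\ell|\le k|V_{\ell-1}|$. Since we take $D\ge2k$, there are at most $2n$ nodes and $L\le\log_2n$.

Estimating the biases of $n$ observed coins to a small accuracy $\varepsilon$ already takes $\Omega(\varepsilon^{-2}\log n)$ samples. Hiding all the latent levels therefore costs only a constant factor and the additive term $L\log n$.

The theorem also yields a generative model. If $\|\theta-\theta^*\|\le\varepsilon'\le\alpha/2$, each row has Kullback–Leibler divergence at most $4\varepsilon'^2/\alpha$. By the chain rule and Pinsker's inequality, $O(n\varepsilon^{-2}\log(n/\delta))$ samples give the joint law of all variables within total variation $\varepsilon$.

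Some threshold on $D$ is unavoidable. In a complete $D$-ary tree of bits with flip probability $1/3$, each child is a witness. Yet the mutual information between a uniform root and the leaves is at most $(D/9)^L$ [22]. For $D\le8$, estimating the root's table thus requires $n^{\Omega(1)}$ samples.

**Proof sketch.** We predict each variable from a few others on its level and cluster the predictions. Each cluster stands for one joint state of the variable's parents. The common information of these cluster labels separates the individual parents.

We then estimate each parent by a vote among witnesses and repeat one level higher. Voting keeps the error small at all depths. This gives the graph, and the tables to constant accuracy.

To remove the remaining bias, we invert the channel from a level's true values to its voted values. The inverse is not local, but it has a convergent expansion. After composing these expansions over all levels, every large term involves many unlikely events. The result is an estimator of bounded variance that is unbiased at the true tables and depends only weakly on the tables supplied to it. Each re-estimation therefore halves the error. Appendices A1 and A2 give the full proof.

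**Proposition 4.5 (Examples).** *Assume Condition 4.1. In case (a), Condition 4.3 holds for a constant $w$ and the corresponding $D$. In case (b), it does so with probability at least $1-\delta$.*

- *(a) [Arbitrary tables] The children of each latent node have at most $b$ distinct parent sets, and there are at least $C(k,q,\alpha,\gamma,b)$ of these children.*
- *(b) [Arbitrary graphs] Each latent node has at least $C(k,q,\alpha,\gamma)\log(n/\delta)$ children. The tables are drawn independently and uniformly from those allowed by Condition 4.1, where $\alpha\le1/(4q)$ and $\gamma\le1/(8q^k)$.*

Case (a) includes convolutional architectures with a large constant upsampling factor, in which each concept shares children with boundedly many neighbors. Case (b) includes graphs in which every non-root node has $k$ parents and no two of them have the same parent set.

### 4.3 Learning without Witnesses

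**Theorem 4.6 (Smoothed models).** *Fix $k,q,\alpha,\gamma$ and $0<\sigma\le\min(\alpha,\gamma)/4$. There are a constant $C$ and an algorithm with the following property. Let $\varepsilon,\delta\in(0,1/2)$, and take any model satisfying Condition 4.1 in which each latent node has at least $C\log(n/\varepsilon\delta)$ children. In each row $\pi$ of each table $j$, move mass $\sigma\xi_{j,\pi}$ from state $0$ to state $1$, where the $\xi_{j,\pi}$ are independent and uniform on $[-1,1]$. With probability at least $1-\delta$ over the perturbation and the run, the algorithm achieves both objectives for the perturbed model using $(n/\varepsilon\delta)^C$ samples and time.*

**Proof sketch.** The children of a node correlate with the perturbations of the rows in use, so logarithmically many children determine the node almost exactly. The learner does not know the perturbation, but masked prediction finds a comparably good decoder. Errors grow by a logarithmic factor per level, while the levels shrink at least as fast. The total growth is at most $n$ (Appendix A4).

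The perturbation cannot be omitted, given the following form of Alekhnovich's sparse parity assumption [23]. The formulation through short linear dependencies follows [24].

**Assumption 4.7 (Sparse noisy parities).** Let $M_r\in\mathbb F_2^{n\times r}$, with $n=r^{3/2}$, be any sequence of matrices with seven ones per row in which no nonempty set of at most $\sqrt r$ rows sums to zero. Let $h$ be uniform, and let $e$ have independent Bernoulli$(1/4)$ entries. Then polynomial-size circuits distinguish $M_rh+e$ from uniform bits only with negligible advantage.

**Theorem 4.8 (Worst-case hardness).** *Under Assumption 4.7, no polynomial-time algorithm recovers $\mathcal G$ with probability $2/3$ for all models that satisfy Condition 4.1 with $(k,q,\alpha,\gamma)=(8,2,\tfrac14,\tfrac1{510})$. This holds even if $L=1$ and each latent node has at least $n^{1/3}$ children.*

## 5 Interpretation for Denoising Models

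Kong et al. [1] argue informally that vector quantization and denoising lead latent diffusion models to discover hierarchical concepts. Our results prove a related statement for masking noise. Masked prediction, quantization and voting, repeated on the learner's own codes, recover the entire graph with $O(\log n)$ new samples per level. This is a guarantee for our algorithm, and not for gradient training of diffusion models.

Continuous observations are covered if they are conditionally independent given $V_1$ and a fixed binning of them satisfies our conditions.

## 6 Conclusion

Deep hierarchies of redundantly expressed discrete concepts can be learned in polynomial time, with nearly the sample size needed when the concepts are observed.

**Limitations.** We treat only edges between adjacent levels. The threshold $D$ and the exponent of the running time are large constants that we have not optimized. The sharp threshold and the extension to edges that skip levels remain open.

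# Appendix

## A1 Recovering One Level

**Lemma A1.** *There are $\eta_*>0$ and $C_0\ge1$, depending only on the constants in Condition 4.1, such that the following holds for $\eta\le\eta_*$. Suppose we are given an empirical distribution $Q$ on configurations of $V_\ell$ and, for each $j\in V_\ell$, a family $\mathcal A_j$ of subsets of $V_\ell\setminus\{j\}$. Assume:*

- *(a) for each $j$, some function of some $X_A$ with $A\in\mathcal A_j$ equals $X_{\mathrm{Pa}(j)}$ with probability at least $1-\eta$;*
- *(b) on any union of at most $k+1$ sets of the form $A\cup\{j\}$ with $A\in\mathcal A_j$, the marginal of $Q$ is within total variation $\eta$ of the true marginal.*

*Then we can compute $V_{\ell+1}$ (empty if $\ell=L$), its numbers of states, its edges into $V_\ell$, and the tables of $V_\ell$ within $C_0\eta$. For each $v\in V_{\ell+1}$ we also obtain a function of one $X_A$, with $A\in\bigcup_j\mathcal A_j$, that equals $X_v$ with probability at least $1-C_0\eta$. The time is polynomial in the input size and in $q^{\max|A|}$.*

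*Proof.* Put $r=\gamma/20$, $\beta=\alpha^{k(k+1)}$ and $\eta'=6\eta/r^2$. Choose $\eta_*$ so that $(k+1)\eta'+\eta<\beta/2$.

**Step 1: masked prediction.** Let $\mu_j=\theta_j^*(\cdot\mid X_{\mathrm{Pa}(j)})$, and let $\mathbf e_a$ denote the $a$-th unit vector. The variables of $V_\ell$ are independent given the level above. Hence, for $A\in\mathcal A_j$ and any map $g$ into the probability simplex,
$$\mathbb E\|\mathbf e_{X_j}-g(X_A)\|_2^2=\mathbb E\|\mathbf e_{X_j}-\mu_j\|_2^2+\mathbb E\|\mu_j-g(X_A)\|_2^2.$$
By (a), the last term is at most $2\eta$ for some $(A,g)$.

Let $(A_j,g_j)$ minimize the left side under $Q$; for each $A$ the minimizer is a conditional mean. The loss lies in $[0,2]$, so (b) gives $\mathbb E\|\mu_j-g_j\|_2^2\le6\eta$. By Markov's inequality, the event $\mathcal E_j=\{\|\mu_j-g_j\|_2\le r\}$ has probability at least $1-\eta'$.

**Step 2: quantization.** Call a value $z$ of $g_j$ *dense* if $Q(\|g_j-z\|_2\le2r)\ge\beta/2$.

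By (1), each row occurs together with $\mathcal E_j$ with probability at least $\beta-\eta'$. Any value taken by $g_j$ on that event is dense and lies within $r$ of the row. Conversely, if $z$ is dense, then $\mathbb P(\|g_j-z\|_2\le2r)>\eta'$, so $z$ lies within $3r$ of a row.

Distinct rows are at least $20r$ apart. A maximal set of dense values at mutual distances greater than $6r$ therefore contains exactly one *center* within $3r$ of each row.

Let $Y_j$ be the center belonging to $\mu_j$, and let $\hat Y_j$ be the center nearest to $g_j$. Then $Y_j$ is a one-to-one function of $X_{\mathrm{Pa}(j)}$, and $\hat Y_j=Y_j$ on $\mathcal E_j$.

**Step 3: common information.** Let $J\subseteq V_\ell$ with $1\le|J|\le k+1$. By (1), the support of $Y_J$ corresponds to all configurations of $\bigcup_{j\in J}\mathrm{Pa}(j)$, and each support point has mass at least $\beta$. Thresholding the $Q$-law of $\hat Y_J$ at $\beta/2$ gives this support exactly.

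Join two support points if they agree in some coordinate $j\in J$, and put $I(J)=\bigcap_{j\in J}\mathrm{Pa}(j)$. Joined points agree on $I(J)$. Two configurations that differ at a single node outside $I(J)$ are joined. The connected components thus correspond to the configurations of $I(J)$, and their number is $c(J)=\prod_{v\in I(J)}q_v$.

For every $J$ with $|J|\le k$ and $c(J)>1$, compute
$$\Gamma(J)=\{j:c(J\cup\{j\})=c(J)\}=\bigcap_{v\in I(J)}\mathrm{Ch}(v).$$
Each $v\in V_{\ell+1}$ has $I(J)=\{v\}$ for some such $J$. Indeed, take one child of $v$ and, for each other parent $u$ of that child, add a node of $\mathrm{Ch}(v)\setminus\mathrm{Ch}(u)$.

By Condition 4.1(iii), the maximal sets among the $\Gamma(J)$ are exactly the sets $\mathrm{Ch}(v)$, and $\Gamma(J)=\mathrm{Ch}(v)$ forces $I(J)=\{v\}$. This gives the nodes and edges. Fix one such $J_v$ for each $v$, and use its components as the states of $v$.

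**Step 4: tables.** For each child $j$ of $v$, the support of $Y_{J_v\cup\{j\}}$ exhibits $X_v$ as a function of $Y_j$. Applying this function to $\hat Y_j$ gives $X_v$ with probability at least $1-\eta'$.

We now know the parent configuration represented by each center, and we estimate its row by the $Q$-law of $X_j$ given $\hat Y_j$. For nonzero nonnegative vectors $u,u'$,
$$\mathrm{TV}\big(u/\|u\|_1,\ u'/\|u'\|_1\big)\le\|u-u'\|_1/\|u\|_1.\tag{2}$$
Each row therefore has error at most $2(\eta+\eta')/\beta$. Take $C_0=2(1+6/r^2)/\beta$. ∎

## A2 Proof of Theorem 4.4

**Constants.** Put $\varepsilon_0=1/(100w)$ and $\eta=\min(\eta_*,\varepsilon_0/C_0)$. Choose $m_0$ with $ke^{-m_0/18}\le\eta$, and let $s_1=(k+1)(kwm_0+1)$. For an integer $m\ge\max(m_0,41)$, define
$$s=(m+1)w,\quad p=e^{-m/200},\quad\varphi=2s^2\sqrt p,\quad\rho=s^{-3},\quad\tau=(1+q\rho)^{k+1}-1.$$
Fix $m$ so large that
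$$\begin{gathered}\varphi\le\min\Big(0.01,\frac{\eta}{2s_1}\Big),\qquad 4qs\sqrt\varphi+32q^2s^2\rho\le\frac1{16},\\ (1+q\rho)^{ks}\le2,\qquad 576\,ksp\le\rho,\qquad s\tau\le\frac{\alpha^k}{6q}.\end{gathered}\tag{3}$$
This is possible because $s$ grows linearly in $m$ and $p$ decays exponentially. Finally, set $D=6kw^2(m+1)$.

### A2.1 An Encoder Whose Errors Do Not Accumulate

Let $\Theta=\{\theta:\|\theta-\theta^*\|\le\varepsilon_0\}$. A *vote* for $v$ is a pair $(W,f)$ as in Definition 4.2 with accuracy at least $0.6$ under every $\theta\in\Theta$. A *scheme* assigns $m$ or $m+1$ votes to each latent node, so that all their sets $W$, over all nodes, are disjoint.

Given a scheme, let $R_v$ be the union of the sets assigned to $v$; thus $|R_v|\le s$. We call its members the *inputs* of $v$. Let $\psi_v$ be the plurality of the votes of $v$, with a fixed rule for ties. The encoder is
$$\hat X_j=X_j\quad(j\in V_0),\qquad\hat X_v=\psi_v(\hat X_{R_v})\quad(v\text{ latent}).$$

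Call $v$ *faulty* if fewer than 55% of its votes, evaluated at the true values $X_{R_v}$, equal $X_v$. We use two facts.

- **(F1)** Under any $\theta\in\Theta$, given all levels from $V_\ell$ upward, the nodes of $V_\ell$ are faulty independently, each with probability at most $p$. This follows from disjointness and Hoeffding's inequality.
- **(F2)** If $v$ is not faulty, then $\psi_v$ equals $X_v$ at every point that differs from $X_{R_v}$ in at most two coordinates. This holds because $m>40$.

Call $v$ *fragile* if changing one coordinate of $\hat X_{R_v}$ can change $\psi_v$. Call it *bad* if it is fragile or $\hat X_v\ne X_v$.

**Lemma A2.** *For any scheme and any set $F$ of latent nodes, possibly from different levels, $\mathbb P(\text{all nodes of }F\text{ are bad})\le\varphi^{|F|}$.*

*Proof.* Let $F$ be nonempty, and suppose its nodes are bad. By (F2), a bad node that is not faulty has two wrongly encoded inputs. These inputs are latent and bad.

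Start with $T=F$ and process the nodes of $T$ in a fixed top-down order. If the current node is faulty, mark it. Otherwise, add two of its wrongly encoded inputs to $T$.

Let the final set have size $z\ge|F|$. The pairs chosen at unmarked nodes are disjoint subsets of $T$, so at least $z/2$ nodes are marked. The sequence of decisions determines the marked set, and there are at most $(1+\binom s2)^z\le s^{2z}$ such sequences.

By (F1), applied from the top down, any given $t$ nodes are all faulty with probability at most $p^t$. The probability in question is thus at most
$$\sum_{z\ge|F|}(s^2\sqrt p)^z\le2(s^2\sqrt p)^{|F|}\le\varphi^{|F|}.\qquad∎$$

The same proof applies to a scheme defined only up to some level.

### A2.2 Recovering the Graph

Suppose that we know the graph and a scheme up to $V_\ell$. Encode a fresh batch of $O(\log(n/\delta))$ samples, and let $Q$ be the empirical law of $\hat X_{V_\ell}$.

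By Lemma A2, encoding changes a marginal on $s_1$ nodes by at most $s_1\varphi\le\eta/2$. By Hoeffding's inequality and a union bound, all marginals of $Q$ on at most $s_1$ nodes are then within $\eta$ of the true ones, except with probability $\delta/(8n)$.

Let $\mathcal A_j$ consist of all subsets of $V_\ell\setminus\{j\}$ of size at most $kwm_0$. Each parent of $j$ has $m_0$ disjoint witnesses avoiding $j$, and their plurality errs with probability at most $e^{-m_0/18}$. Lemma A1 therefore applies. It gives $V_{\ell+1}$, its states and edges, and the tables of $V_\ell$ within $\varepsilon_0$. We stop if $V_{\ell+1}$ is empty.

**Finding votes.** Changing tables by $\varepsilon_0$ changes an accuracy by at most $w\varepsilon_0=0.01$. For each $v\in V_{\ell+1}$, list all pairs $(W,f)$ with estimated accuracy at least $0.65$. Every witness is listed, and every listed pair is a vote.

Choose a maximal disjoint subfamily of this list. It has at least $D/w$ members, because each of the $D$ disjoint witnesses meets a member and each member meets at most $w$ of them. From it, form $m+1$ groups of $6kw$ votes.

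**Making the votes disjoint.** We need one vote from each group, over all $v$, with no two sets intersecting. We use the algorithmic local lemma [21]. It applies to events determined by independent variables, each of probability at most $P$ and each sharing variables with at most $d$ others, where $d\ge1$ and $eP(d+1)\le1$. Resampling then avoids all the events in an expected number of steps at most the number of events.

Choose one vote uniformly from each group. A given intersecting pair is chosen with probability $P=(6kw)^{-2}$. Each set meets at most $kw$ others, so we may take $d+1=12k^2w^2$. The lemma applies. With $O(\log(n/\delta))$ restarts, it succeeds in polynomial time except with probability $\delta/(8n)$.

This extends the scheme by one level. After $L+1$ batches, with probability at least $1-\delta/2$, we have the graph, the numbers of states, tables $\theta^{(0)}\in\Theta$, and a scheme with $m+1$ votes per node. Together with Lemma A2, this proves (a) and (c).

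### A2.3 Inverting the Noise of One Level

Fix a scheme, a level $\ell\ge1$ and $\theta\in\Theta$. Given $X_{V_\ell}=h$, generate the level below using $\theta$, and set $y_v=\psi_v(X_{R_v})$. Define the linear operator
$$(K_\ell G)(h)=\mathbb E_\theta[G(y)\mid h].$$
Given $h$, the $y_v$ are independent. Write
$$\mathbb P_\theta(y_v=a\mid h)=\mathbf 1[a=h_v]+\Delta_v^\theta(a\mid h).$$
The function $\Delta_v^\theta$ depends on $h$ only through $N_v=\bigcup_{j\in R_v}\mathrm{Pa}(j)$. This set contains $v$ and has at most $ks$ nodes. For $\theta,\theta'\in\Theta$,
$$\sum_a|\Delta_v^\theta(a\mid h)|\le2p,\qquad\sum_a|\Delta_v^\theta(a\mid h)-\Delta_v^{\theta'}(a\mid h)|\le2ps\|\theta-\theta'\|.\tag{4}$$

The first bound follows from (F1) and (F2). For the second, replace the tables of the inputs one at a time, which keeps us in $\Theta$. The affected input can be coupled so that it changes with probability at most $\|\theta-\theta'\|$, independently of the others. If the other inputs allow it to affect $\psi_v$, then $v$ is faulty by (F2). That event has probability at most $p$.

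**Lemma A3.** *The operator $K_\ell$ is invertible. For each $S\subseteq V_\ell$ there is a countable set of branches $b$, depending only on $S$, the graph and the scheme. Each has a cost $|b|\ge0$ and a set $F_b\subseteq V_\ell$ with $|F_b|\le|b|$. At most $2^{|S|}(9ks)^t$ branches have cost $t$. For every configuration $\omega$ of $S$,*
$$K_\ell^{-1}\mathbf 1[y_S=\omega]=\sum_b\mathbf 1\big[y_{S\setminus F_b}=\omega_{S\setminus F_b}\big]\,G_b^\theta(y).$$
*Here $G_b^\theta$, which may depend on $\omega$, involves only the coordinates in $N_b=\bigcup_{v\in F_b}N_v$, and*
$$\|G_b^\theta\|_\infty\le(2p)^{|b|},\qquad\|G_b^\theta-G_b^{\theta'}\|_\infty\le|b|\,s\,(2p)^{|b|}\|\theta-\theta'\|.$$

*Proof.* We rewrite expressions $G(h_A,y_B)$ while preserving their conditional expectation given $h$. Start with $G=\mathbf 1[h_S=\omega]$, $A=S$ and $B=\emptyset$. While $A\ne\emptyset$, let $u$ be its first element in a fixed order, and apply one of two rules.

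1. If $u\in B$, replace $G$ by
$$G|_{y_u\leftarrow h_u}+\sum_a\Delta_u^\theta(a\mid h)\,G|_{y_u\leftarrow a}.$$
The two terms have index sets $(A,\,B\setminus\{u\})$ and $(A\cup N_u,\,B\setminus\{u\})$.

2. If $u\notin B$, replace $G$ by
$$G|_{h_u\leftarrow y_u}-\sum_a\Delta_u^\theta(a\mid h)\,G|_{h_u\leftarrow a}.$$
The two terms have index sets $(A\setminus\{u\},\,B\cup\{u\})$ and $(A\cup N_u,\,B)$.

Substitutions act only on the explicit arguments of $G$. Both rules preserve the conditional expectation, as one sees by integrating over $y_u$, which is independent of the other coordinates of $y$ given $h$.

Call passage to the first term a *free move*, and passage to the second a *paid move at $u$*. A branch is a sequence of moves ending with $A=\emptyset$. Its cost is the number of paid moves, and $F_b$ is the set of nodes where they occur.

*Counting.* A free move lowers $|A|+|A\cap B|$ by one, and a paid move raises it by at most $2ks$. So a sequence with $t$ paid moves has length at most $|S|+\Lambda t$, where $\Lambda=2ks+1$. A branch is determined by the positions of its paid moves. The number of branches of cost $t$ is therefore at most
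$$\binom{|S|+\Lambda t}{t}\le(1+1/\Lambda)^{|S|+\Lambda t}\Lambda^t\le2^{|S|}(9ks)^t.$$

*Form of the terms.* After $t$ paid moves, made at a set $F$, the expression is a product of two kinds of factors:

- for each $v\in S\setminus F$, either $\mathbf 1[h_v=\omega_v]$ or $\mathbf 1[y_v=\omega_v]$;
- one function of coordinates indexed by $\bigcup_{u\in F}N_u$, bounded by $(2p)^t$.

Free moves preserve this form, since they only rename a variable. A paid move at $u$ absorbs the indicator of $u$, if present, into the last factor, and multiplies its bound by $2p$, by (4). That factor is linear in each of the $t$ occurrences of $\Delta$. Replacing these one at a time and using (4) gives the Lipschitz bound.

*Convergence.* Stop every sequence at its $t$-th paid move. By the same count, the stopped terms total at most $2^{|S|}(18ksp)^t$, which tends to zero by (3). Completed terms depend only on $y$, and their sum converges absolutely. Hence $K_\ell$ maps this sum to $\mathbf 1[h_S=\omega]$. These indicators span a finite-dimensional space, namely all functions on the level, so $K_\ell$ is invertible. ∎

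### A2.4 An Unbiased Estimator at Any Depth

Define $T_\ell G=(K_\ell^{-1}G)\circ\psi$, where $\psi=(\psi_v)_{v\in V_\ell}$. This maps functions on level $\ell$ to functions on level $\ell-1$, and $T_\ell1=1$. For $\theta=\theta^*$,
$$\mathbb E\big[(T_\ell G)(X_{V_{\ell-1}})\mid X_{V_\ell}\big]=G(X_{V_\ell}).\tag{5}$$

Fix $j\in V_\ell$, a state $a$ and a parent configuration $\pi$. From the scheme of Section A2.2, delete the vote containing $j$, if there is one. The result is still a scheme, and we use it throughout this subsection. For an observation $x$, put
$$U^\theta(x)=\Big(T_1\cdots T_\ell\big(\mathbf 1[y_j=a]\cdot T_{\ell+1}\mathbf 1[y_{\mathrm{Pa}(j)}=\pi]\big)\Big)(x).$$
If $j$ has no parents, the second factor is $1$. All $L^2$ norms below refer to the true law of $X_{V_0}$.

**Lemma A4.** *For $\theta,\theta'\in\Theta$:*

- *(i) $\mathbb E\,U^{\theta^*}=\mathbb P(X_j=a,\ X_{\mathrm{Pa}(j)}=\pi)$;*
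- *(ii) $\|U^\theta-U^{\theta'}\|_{L^2}\le s\tau\|\theta-\theta'\|$;*
- *(iii) for each integer $z\ge1$ there is a function $U_z^\theta$, computable in time $\mathrm{poly}(n)\,2^{O(z)}$, with $\|U_z^\theta\|_{L^2}\le2$ and $\|U_z^\theta-U^\theta\|_{L^2}\le2^{-z}$.*

*Proof.* The function $T_{\ell+1}\mathbf 1[y_{\mathrm{Pa}(j)}=\pi]$ does not involve coordinate $j$. Given the level above, $X_j$ is independent of the rest of its level. Repeated use of (5) now gives (i).

**Step 1: expansion around the encoded sample.** Fix $x$ and its encoding $\hat X$. A *pattern* on level $i$ is a vector $d\in\prod_{v\in V_i}\mathbb Z_{q_v}$, and $|d|$ is the size of its support. The functions
$$\chi_d(y)=\prod_{v:\,d_v\ne0}\mathbf 1[y_v=\hat X_v+d_v]$$
form a basis of the functions on that level. By inclusion–exclusion, the coefficient of $\chi_d$ in $G$ is
$$\sum_{E\subseteq\operatorname{supp}d}(-1)^{|d|-|E|}\,G(\hat X_{V_i}+d|_E),\tag{6}$$
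where $d|_E$ equals $d$ on $E$ and zero elsewhere. Its absolute value is at most $2^{|d|}\|G\|_\infty$.

For $d\ne0$ and $i\ge1$, we expand $T_i\chi_d$ in two stages.

First, choose a branch $b$ for $S=\operatorname{supp}d$ in Lemma A3, and then a basis function $\chi_{d'}$ in the term of that branch. The term fixes the coordinates in $S\setminus F_b$, so we substitute their values into $G_b^\theta$ and expand in the remaining coordinates. This shows:

- **(R1)** We may require that $d'$ agree with $d$ on $S\setminus F_b$ and have the rest of its support in $N_b$. The coefficient is at most $(2p)^{|b|}2^{|d'|}$ in absolute value.

Second, choose a basis function $\chi_{d''}$ on level $i-1$ in
$$\chi_{d'}\circ\psi=\prod_{v\in\operatorname{supp}d'}\mathbf 1\big[\psi_v(y_{R_v})=\hat X_v+d'_v\big].$$
These factors involve disjoint coordinates, and each vanishes at $\hat X_{R_v}$. Unless $v$ is fragile, its factor also vanishes at all points differing from $\hat X_{R_v}$ in one coordinate. By (6):

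- **(R2)** We may require that $\operatorname{supp}d''$ lie in the union of the sets $R_v$ with $v\in\operatorname{supp}d'$, and meet each of them. Call such a $v$ *thin* if $R_v$ is met exactly once. The coefficient is at most $2^{|d''|}$ in absolute value, does not depend on $\theta$, and vanishes unless all thin nodes are fragile.

Continue downward from $d''$. The zero pattern needs no further expansion, and on level $0$ we have $\chi_d(x)=0$ unless $d=0$. Thus $(T_1\cdots T_i\chi_d)(x)$ is an absolutely convergent sum over *histories*: sequences of triples $(b,d',d'')$ that obey the support restrictions in (R1) and (R2) and end in the zero pattern. Each history contributes the product of its coefficients. The set of histories depends on neither $x$ nor $\theta$.

Define the size and weight of a history $H$ by
$$|H|=\sum\big(|b|+|d'|+|d''|\big),\qquad M(H)=\prod(2p)^{|b|}\,2^{|d'|+|d''|}\,\varphi^{\#\text{thin}/2},$$
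where the sum and product run over its triples. The thin nodes of a history are distinct, because different triples concern different levels. By Lemma A2, the contribution of $H$ has $L^2$ norm at most $M(H)$.

**Step 2: a bound independent of depth.** We claim that for each pattern $d$ on any level $i$,
$$\sum_{H\text{ starting at }d}2^{|H|}M(H)\le\rho^{|d|}.\tag{7}$$
If $d=0$, the sum is $1$. If $i=0$ and $d\ne0$, it is empty. Otherwise, assume (7) on level $i-1$, and sum over the first triple.

Fix $d'$. There are at most $(qs)^t$ patterns on $R_v$ with support of size $t$. By (R2) and (3),
$$\sum_{d''}(4\rho)^{|d''|}\varphi^{\#\text{thin}/2}\le\Big(4qs\rho\sqrt\varphi+\sum_{t\ge2}(4qs\rho)^t\Big)^{|d'|}\le(\rho/16)^{|d'|}.$$
Next fix $b$. By (R1) and (3),
$$\sum_{d'}4^{|d'|}(\rho/16)^{|d'|}\le(\rho/4)^{|d|-|b|}(1+q\rho)^{ks|b|}\le(\rho/4)^{|d|}(8/\rho)^{|b|}.$$
Finally, multiply by $(4p)^{|b|}$ and sum over branches. By Lemma A3 and (3), the total is at most
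$$(\rho/2)^{|d|}\sum_{t\ge0}(288\,ksp/\rho)^t\le2(\rho/2)^{|d|}\le\rho^{|d|}.$$
This proves (7).

**Step 3: application to $U^\theta$.** Expand $\mathbf 1[y_{\mathrm{Pa}(j)}=\pi]$ in patterns $d$ supported on $\mathrm{Pa}(j)$. Expand $\mathbf 1[y_j=a]$ in patterns $d^0$ supported on $\{j\}$. All these coefficients lie in $\{0,\pm1\}$.

Every pattern $d''$ arising from $T_{\ell+1}\chi_d$ avoids $j$, so $\chi_{d''}\chi_{d^0}=\chi_{d''+d^0}$. The history continues from $d''+d^0$, where $d''=0$ if $d=0$. The calculation of Step 2 then acquires only the factor $\rho^{|d^0|}$. So histories starting at $(d,d^0)$ satisfy $\sum2^{|H|}M(H)\le\rho^{|d|+|d^0|}$.

The start $(0,0)$ contributes $\mathbf 1[\hat X_j=a,\ \hat X_{\mathrm{Pa}(j)}=\pi]$, which does not depend on $\theta$. All other starts together satisfy
$$\sum_H2^{|H|}M(H)\le(1+q\rho)^{k+1}-1=\tau\le1.\tag{8}$$

Now replace $\theta$ by $\theta'$ in one triple at a time. By Lemma A3, the contribution of $H$ changes by at most $s|H|M(H)\|\theta-\theta'\|$ in $L^2$. Since $|H|\le2^{|H|}$, (8) gives (ii).

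Let $U_z^\theta$ retain the histories of size at most $z$. Both norm bounds in (iii) follow from (8).

It remains to bound the time. Each triple has size at least one. Given $d$ and the sizes $|b|$ and $|d'|$, the next triple has at most $2^{|d|}(9ks)^{|b|}q^{ks|b|}q^{s|d'|}$ possibilities. There are thus $2^{O(z)}$ partial histories of size at most $z$, and depth-first search lists them. Each coefficient involves $O(z)$ coordinates and is computed from the rewriting rules and (6) in time $2^{O(z)}$. ∎

### A2.5 Refining the Tables

Put $\varepsilon_t=2^{-t}\varepsilon_0$, and let $t^*\ge0$ be the first index with $\varepsilon_{t^*}\le\varepsilon$. For $1\le t\le t^*$, suppose that $\|\theta^{(t-1)}-\theta^*\|\le\varepsilon_{t-1}$. Set
$$\kappa_t=\frac{\alpha^k\varepsilon_t}{3q},\qquad z=\lceil\log_2(1/\kappa_t)\rceil.$$

For each of the $O(n)$ triples $(j,a,\pi)$, estimate the mean of $U_z^{\theta^{(t-1)}}$ by the median of means, using one common fresh batch. For variance at most $4$, this estimator has error at most $\kappa$ with probability $1-\delta'$ from $O(\kappa^{-2}\log(1/\delta'))$ samples [25]. Hence a batch of size
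$$O\big(\varepsilon_t^{-2}(\log(n/\delta)+t^*-t)\big)$$
makes all sampling errors at most $\kappa_t$, except with probability $\delta\,2^{t-t^*-2}$.

By Lemma A4, truncation contributes a further error of at most $\kappa_t$. Using $\theta^{(t-1)}$ in place of $\theta^*$ contributes at most $s\tau\varepsilon_{t-1}\le\kappa_t$, by (3). Each probability $\mathbb P(X_j=a,\ X_{\mathrm{Pa}(j)}=\pi)$ is therefore known within $\alpha^k\varepsilon_t/q$.

Replace negative estimates by zero and normalize over $a$ to obtain $\theta^{(t)}$. By (1) and (2), $\|\theta^{(t)}-\theta^*\|\le\varepsilon_t$.

The failure probabilities sum to at most $\delta/2$, and the batch sizes sum to $O(\varepsilon^{-2}\log(n/\delta))$. The time is polynomial because $z=O(\log(1/\varepsilon))$. This proves (b) and completes the proof of Theorem 4.4. ∎

## A3 Proof of Proposition 4.5

A sum of $w$ independent indicators has variance at most $w/4$. By Chebyshev's inequality, it deviates from its mean by at least $wg/2$ with probability at most $1/(wg^2)$.

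**(a)** Let $w=\lceil3q^k/\gamma^2\rceil$, and take $w$ nodes with the same parent set. For parent configurations $\pi\ne\pi'$, each of these nodes has an event that is at least $\gamma$ more likely under $\pi$ than under $\pi'$. Comparing the number of these events with the midpoint of its two means tests $\pi$ against $\pi'$ with error at most $1/(w\gamma^2)$.

The true configuration wins all its tests with probability at least $2/3$. So the $w$ nodes form a witness for each of their parents. Any $(D+b)w$ children with at most $b$ distinct parent sets contain $D$ disjoint groups of this kind.

**(b)** Let $g=1/(8q^k)$ and $w=\lceil3/g^2\rceil$. Say that $v$ *leads* its child $j$ if
$$\pi_v<\pi'_v\quad\Longrightarrow\quad\theta_j^*(1\mid\pi)+g\le\theta_j^*(1\mid\pi').$$
Among $w$ children led by $v$, the conditional mean of the number in state $1$ lies in an interval determined by $X_v$. These intervals are at least $wg$ apart. Choosing the nearest interval therefore defines a witness.

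To construct a table led by $v$, order the parent configurations by increasing $\pi_v$ and index them by $i=0,1,\dots$. In row $i$, give state $1$ probability $1/4+2gi\le1/2$, and divide the rest equally. Every table within $g/2$ of this one, entry by entry, satisfies Condition 4.1(ii) and is led by $v$.

So the children of $v$ are led by $v$ independently, each with probability at least a positive constant. A Chernoff bound and a union bound over the at most $n$ latent nodes give each of them $Dw$ such children. ∎

## A4 Proof of Theorem 4.6

The perturbed model satisfies Condition 4.1 with $\alpha/2$ and $\gamma/2$. Let $\eta_*$ and $C_0$ be the corresponding constants of Lemma A1. Put
$$\nu=\frac{\min(\eta_*/2,\ \varepsilon/C_0)}{n},\qquad t=\lceil C_1\log(n/\varepsilon\delta)\rceil,\qquad s'=(k+1)(kt+1),$$
where $C_1$ is a large constant. Choose $C$ so that every latent node has at least $3kC_0s'$ children. Counting edges gives
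$$(3C_0s')^L\le n.\tag{9}$$

**Step 1: good decoders exist.** For each latent node $v$, choose two disjoint sets of $t$ children uniformly at random. Let $B$ be one of them. For $j\in B$ and a state $a$ of $v$, define
$$Z_{j,a}=\mathbf 1[X_j=1]\sum_{\pi:\,\pi_v=a}\xi_{j,\pi}.$$

Consider the joint law of the perturbation and one sample, and condition on the values at the level of $v$. These values are independent of the perturbations of the children's tables. Hence the $Z_{j,a}$ are independent over $j$, bounded by $q^k$, and have mean $(\sigma/3)\mathbf 1[X_v=a]$.

Let $\mathcal F_B$ be the event that, for some $a$, the average of $Z_{j,a}$ over $B$ is at least $\sigma/12$ from this mean. Hoeffding's inequality gives $\mathbb P(\mathcal F_B)\le2qe^{-ct}$ for a constant $c>0$. For large $C_1$, Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,
$$\mathbb P(\mathcal F_B\mid\xi,B)\le\nu/k\quad\text{for every chosen set }B.$$

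Fix such a perturbation and such sets. Outside $\mathcal F_B$, the state with the largest average is $X_v$. So a function of $X_B$ predicts $X_v$ with error at most $\nu/k$.

Now average over only $m_1$ indices, drawn with replacement from $B$. Another application of Hoeffding's inequality shows that some set of at most $m_1$ nodes in $B$ predicts $X_v$ with error at most $\nu/k+2qe^{-cm_1}$. Fix a constant $m_1$ with $2kqe^{-cm_1}\le\eta_*/2$. We may assume $t\ge m_1$.

For any node $j$, at least one of the two sets chosen for $v$ avoids $j$.

**Step 2: the algorithm.** Suppose that each node of $V_\ell$ has an encoder with error at most $\nu_\ell$, where $\nu_0=0$. Put $\eta_\ell=s'\nu_\ell+\nu$.

Encode a fresh batch of size $O(\nu^{-2}(q^{s'}+s'\log(n/\delta)))$, which is polynomial in $n/\varepsilon\delta$. Except with probability $\delta/(4n)$, all its marginals on at most $s'$ nodes are within $\eta_\ell$ of the true ones. Provided that $\eta_\ell\le\eta_*$, we apply Lemma A1 twice.

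1. Use $\eta=\eta_*$, and let $\mathcal A_j$ consist of all subsets of $V_\ell\setminus\{j\}$ of size at most $km_1$. This gives the edges into $V_\ell$. The algorithm can now draw the random sets of Step 1. Since these draws are uniform, the analysis may treat them as made in advance.
2. Use $\eta=\eta_\ell$, and let $\mathcal A_j$ contain a single set: the union, over the parents of $j$, of a chosen set avoiding $j$. This gives the tables of $V_\ell$ within $C_0\eta_\ell$, and decoders for $V_{\ell+1}$.

Composing these decoders with the existing encoders gives error at most $C_0\eta_\ell+kt\nu_\ell\le2C_0\eta_\ell=:\nu_{\ell+1}$. Hence $\eta_{\ell+1}\le3C_0s'\eta_\ell$.

By (9), $\eta_\ell\le n\nu\le\min(\eta_*,\varepsilon/C_0)$ for all $\ell\le L$. Every application of Lemma A1 is therefore valid, and every table has error at most $\varepsilon$. ∎

## A5 Proof of Theorem 4.8

**The graph.** Let $r$ be a large perfect square. Take $r$ latent nodes and $n=r^{3/2}$ observed nodes, each with eight distinct parents chosen uniformly at random. With probability tending to one:

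1. each latent node has between $\sqrt r$ and $16\sqrt r$ children;
2. any two latent nodes share fewer than $\sqrt r$ children;
3. any $t$ observed nodes, with $1\le t\le\sqrt r$, have more than $4.5t$ parents in total.

The first two properties follow from Chernoff bounds. If the third fails for some $t$ nodes, then at least $3.5t$ of their $8t$ choices repeat an earlier choice. For a given $t$, this has probability at most
$$n^t\,2^{8t}\Big(\frac{8t}{r-8}\Big)^{3.5t}\le\big(O(r^{-1/4})\big)^t,$$
and the sum over $t$ tends to zero. Fix a graph with all three properties. It satisfies Condition 4.1(iii).

**The tables.** The latent bits are uniform. In each sample, each observed node independently picks $i\in\{1,\dots,8\}$ with probability $2^{i-1}/255$. It outputs the parity of all its parents except the $i$-th, flipped with probability $1/4$. All table entries are at least $1/4$.

The eight parities determine the eight parent bits, since the corresponding linear map over $\mathbb F_2$ is its own inverse. Distinct subsets of the weights $2^{i-1}/255$ have sums at least $1/255$ apart. So distinct rows differ by at least $1/510$, and Condition 4.1 holds.

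**Pseudorandomness.** Given the choices of $i$, a sample is $Mh+e$, where $M$ has seven ones per row. Suppose that $t$ rows sum to zero. They use each of their columns at least twice, and hence use at most $3.5t$ columns. The corresponding observed nodes then have at most $4.5t$ parents, so $t>\sqrt r$.

Thus Assumption 4.7 applies to every possible $M$. By averaging over $M$ and a hybrid argument over samples, polynomially many samples are computationally indistinguishable from uniform bits.

By property 1, some pairs of observed nodes share a parent and some do not. Number the observed nodes in two ways, so that nodes $1$ and $2$ share a parent only under the first numbering. Samples from both models are indistinguishable from uniform bits, and therefore from each other. An algorithm that recovered the graph with probability $2/3$ would distinguish them with advantage at least $1/3$, a contradiction. ∎
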